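# Efficient adaptive kernel estimation of spatial intensity in Gaussian environments

Claude

*Autonomous unpublished manuscript*

## Summary

We consider $n$ point patterns in a bounded Lipschitz window that share an unobserved environment. The environment is a smooth positive function of stationary Gaussian fields whose spectra decay like a power. Given the environment, the patterns are independent Gibbs processes with a smooth, locally stable interaction. A single dense log-Gaussian Cox pattern with Matérn covariance is a special case.

We find the exact level below which the rescaled integrated squared error of an estimator of the realised intensity cannot fall as $n\to\infty$. One cross-validated adaptive kernel estimator attains this level in all these models without knowing which of them holds. For Cox processes that satisfy a growth condition, it is asymptotically equivalent to the posterior mean. In the isotropic log-Gaussian case with smoothness $\nu$ in dimension $d$, the efficient bandwidth is proportional to the intensity raised to the power $-1/(2\nu+d)$. We compute the cost of every other power, including Abramson's.

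*Key words:* adaptive kernel estimator; bandwidth; Cox process; efficiency; infill asymptotics; intensity function.

## 1. Introduction

Kernel smoothing is the standard way to estimate a probability density (Silverman 1986). Each observation is replaced by a small bump, whose width is called the bandwidth. Abramson (1982) took the bandwidth inversely proportional to the square root of the density at the observation, which removes the second-order term of the bias. Giné & Sang (2010) treated the version with an estimated density. Other powers have been advocated too, for instance the $d$th root (Bowman & Foster 1993).

The points of a spatial pattern may interact, so these results do not apply directly to intensity functions. Van Lieshout (2020, 2021) superposed $n$ independent copies of a point process and expanded the mean squared error, first for a fixed bandwidth and then for Abramson's rule evaluated at the true intensity. A practical selector followed in van Lieshout (2024). This work compares one kernel estimator with another. It leaves open how small the error can be made by *any* method, whether a kernel estimator computed from the data alone can get there, and which power of the intensity it should use.

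Expansions at a fixed smooth intensity cannot settle these questions. Exact minimax theory (Pinsker 1980; Kutoyants 1998) concerns the worst member of a smoothness class, and such bounds can be beaten at every fixed member simultaneously (Brown, Low & Zhao 1997). We therefore follow Diggle (1985) and regard the intensity as the realisation of a random field.

Several things are known in that setting. The best *linear* smoothers go back to Whittle (1958) and Clevenson & Zidek (1977). For Gaussian observations, where linear methods are optimal, exact error asymptotics are available (Stein 1999; Le Gratiet & Garnier 2015). For Poisson data, Kirichenko & van Zanten (2015) obtained posterior contraction rates. Silverman (1984) and Bialek, Callan & Strong (1996) argued heuristically that a Gaussian penalty on a log-density acts like a kernel whose bandwidth is a power of the density. The exponent $1/(2\nu+d)$ below is the one their arguments suggest. On the time axis, Qin et al. (2026) related a Kalman filter to the square root rule. We are not aware of an earlier exact bound, over all estimators, for a spatial Cox or Gibbs model.

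The aim of this paper is to prove such a bound and to attain it, for Gaussian environments with power law spectra and smooth, locally stable interactions. The bound concerns the realised error rather than its expectation. It is attained by one adaptive kernel estimator in all these models at once, and every estimator that attains it is asymptotically equal to this one.

The paper is organised as follows. Section 2 describes the estimators, the models and the kernels. Section 3 contains the main results. Section 4 works out the log-Gaussian case and discusses the scope of the theory. The proofs are collected in Section 5.

## 2. Adaptive kernel estimation

### 2.1. Kernel estimators

Let $W\subset\mathbb R^d$ be a non-empty bounded open set with Lipschitz boundary. We observe point processes $\Phi_1,\dots,\Phi_n$ in $W$ with union $Y_n$. For a kernel $K$ and a bandwidth $b>0$, write $K_b(u)=b^{-d}K(u/b)$ and

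$$\hat\lambda_n(x;K,b)=\frac1n\sum_{y\in Y_n}K_b(x-y).\tag{1}$$

We call (1) adaptive when $b$, and possibly $K$, vary with $x$. Abramson's estimator instead attaches the bandwidth to the data points:

$$\hat\lambda_n^A(x)=\frac1n\sum_{y\in Y_n}K_{b(y)}(x-y).\tag{2}$$

The *cells of level $J$* are the intersections of $W$ with the dyadic cubes of side $2^{-J}$.

### 2.2. Gaussian environments

Put $\mu(d\xi)=(2\pi)^{-d}d\xi$. Smooth means infinitely differentiable. The following assumptions are in force throughout.

**(A1)** $Z=(Z_1,\dots,Z_p)$ consists of independent centred stationary Gaussian fields on $\mathbb R^d$ with covariances $\int e^{i\xi\cdot x}f_j(\xi)\mu(d\xi)$. As $|\xi|\to\infty$, $f_j(\xi)/s_j(\xi)\to1$. Here $s_j$ is even, positive and smooth away from the origin, and homogeneous of degree $-\beta$, with $\beta=2\nu+d$ and $\nu>0$.

**(A2)** $F:\mathbb R^d\times\mathbb R^p\to(0,\infty)$ is smooth.

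**(A3)** Given $Z$, the $\Phi_i$ are independent. Each has a density, with respect to the unit rate Poisson process on $W$, proportional to $U(\mathbf y)\prod_{x\in\mathbf y}F(x,Z(x))$. Here $U(\emptyset)=1$ and $U(\mathbf y\cup\{x\})=\iota(x,\mathbf y)U(\mathbf y)$. The function $\iota\ge0$ is bounded, $\iota(x,\emptyset)>0$, and $\iota$ is smooth in $x\in\mathbb R^d$ with $|\partial_x^r\iota(x,\mathbf y)|\le C_r^{1+\#\mathbf y}$ for every multi-index $r$.

Assumption (A1) covers Matérn fields of any smoothness $\nu$, with or without geometric anisotropy. Assumption (A3) covers every pairwise interaction function that is smooth, has bounded derivatives and takes values in $[0,1]$. Vihrs, Møller & Gelfand (2022) used a model of this type with a Strauss interaction.

We call $\iota\equiv1$ the *Cox case*. Then $Y_n$ is a single Cox pattern driven by $nF(x,Z(x))$, and the $\Phi_i$ can be generated from it by assigning its points to $n$ groups at random. No true replicates are needed in this case.

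Our target is the intensity $\lambda$ of $\Phi_1$ given $Z$. By the Georgii–Nguyen–Zessin formula (Møller & Waagepetersen 2004),

$$\lambda(x)=\omega(x)F(x,Z(x)),\qquad \omega(x)=\mathrm E\{\iota(x,\Phi_1)\mid Z\}.$$

The function $\omega$ is positive and smooth, since $\#\Phi_1$ has all exponential moments given $Z$. Define the *local spectrum* of $\lambda$ by

$$S(x,\xi)=\sum_{j=1}^pG_j(x)^2s_j(\xi),\qquad G_j(x)=\omega(x)\frac{\partial F}{\partial z_j}(x,Z(x)).$$

### 2.3. The kernels

A kernel $K$ is *admissible* if $|K(u)|\le C(1+|u|)^{-d-q}$ for some $q>\nu$, $\int K=1$, and $\int u^rK(u)du=0$ for $1\le|r|\le\nu$. It may take negative values.

An admissible kernel is *regular* if it is continuously differentiable away from the origin and $\tilde K=-dK-u\cdot\nabla K$ obeys the same bound. Since $b\,\partial_bK_b=\tilde K_b$, the kernel $K+\tilde K$ is then admissible too. The Beta kernels $\kappa^\gamma\propto(1-|u|^2)_+^\gamma$ with $\gamma>1$ are regular when $\nu<2$.

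A *step kernel* is a finite linear combination, with rational coefficients, of indicators of dyadic cubes. There are countably many, and we fix an enumeration of them.

With $\hat K(\xi)=\int e^{-i\xi\cdot u}K(u)du$, put

$$R(x,K)=\int\left\{|1-\hat K(\xi)|^2S(x,\xi)+|\hat K(\xi)|^2\lambda(x)\right\}\mu(d\xi),$$

$$R^*(x)=\int\frac{S(x,\xi)\lambda(x)}{S(x,\xi)+\lambda(x)}\,\mu(d\xi).$$

Completing the square shows that $R(x,K)\ge R^*(x)$. Equality holds for the Wiener kernel, whose transform is $S/(S+\lambda)$.

## 3. Infill asymptotics

Let $\theta=2\nu/(2\nu+d)$. An estimator is any jointly measurable function of $x$ and $\Phi_1,\dots,\Phi_n$. In our first result it may depend on the true model.

**Theorem 1.** *Assume (A1)–(A3) and let $B\subseteq W$ be a Borel set whose boundary has measure zero. For every sequence of estimators $\hat\lambda_n$ and every $\epsilon>0$,*

$$\Pr\left\{n^\theta\int_B(\hat\lambda_n-\lambda)^2\le\int_BR^*(x)dx-\epsilon\right\}\to0.$$

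In particular, no sequence of estimators beats the bound on a set of environments of positive probability.

Next, define an estimator $\lambda_n^*$ for $n\ge5$ as follows.

1. Set aside $n'=\lceil n/\log n\rceil$ patterns and call their union $Y'$.
2. From the other $n-n'$ patterns, compute (1) for the first $\lfloor\log n\rfloor$ step kernels and the bandwidths $\exp(-k/\log n)$, $k=0,\dots,\lceil\log^2n\rceil$.
3. On each cell $B$ of level $\lfloor\log\log n\rfloor$, let $\lambda_n^*$ be the first candidate $\ell$ that minimises
$$\int_B\ell^2-\frac2{n'}\sum_{y\in Y'\cap B}\ell(y).$$

This is a local hold-out version of least squares cross-validation (Rudemo 1982). It does not involve $p$, $\nu$, the spectra, $F$ or the interaction, and it needs no separate edge correction.

**Theorem 2.** *Under (A1)–(A3),*

$$n^\theta\int_W(\lambda_n^*-\lambda)^2\to\int_WR^*(x)dx\quad\text{in probability}.$$

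Thus the bound is sharp, and nothing is lost asymptotically by not knowing the model. The interaction enters the limit only through $\lambda$ and $S$. We call an estimator *efficient* if it attains the bound. Efficient estimators are essentially unique.

**Corollary 1.** *Assume (A1)–(A3).*

*(i) If $n^\theta\int_W(\hat\lambda_n-\lambda)^2=O_P(1)$, then*

$$n^\theta\int_W(\hat\lambda_n-\lambda)^2=\int_WR^*+n^\theta\int_W(\hat\lambda_n-\lambda_n^*)^2+o_P(1).$$

*(ii) In the Cox case, suppose that $F$ and each of its derivatives are $O(e^{C|z|})$ for some $C$, locally uniformly in $x$. Then*

$$n^\theta\int_W\left[\lambda_n^*(x)-\mathrm E\{\lambda(x)\mid Y_n\}\right]^2dx\to0\quad\text{in probability}.$$

We turn to explicit bandwidth rules. To avoid edge effects, fix a closed cube $W_0\subset W$.

**Proposition 1.** *Assume (A1)–(A3) and let $K$ be regular. Let $b_n$ be random bandwidth functions such that $n^{1/\beta}b_n$ converges uniformly on $W_0$, in probability, to a positive continuous random function $b$. Then*

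$$n^\theta\int_{W_0}\{\hat\lambda_n(x;K,b_n(x))-\lambda(x)\}^2dx\to\int_{W_0}R(x,K_{b(x)})dx\quad\text{in probability}.$$

The *isotropic log-Gaussian case* is $p=1$, $s_1(\xi)=a|\xi|^{-\beta}$ and $F(x,z)=e^{m(x)+z}$ with $m$ smooth. Let $K^\beta$ be the kernel with transform $(1+|\xi|^\beta)^{-1}$, and put $c_\beta=K^\beta(0)$. In the plane, $c_\beta=1/\{2\beta\sin(2\pi/\beta)\}$. Also write

$$V(K)=\int|1-\hat K(\xi)|^2|\xi|^{-\beta}\mu(d\xi),\qquad Q(K)=\int K^2.$$

Let $\tilde\lambda_n>0$ be any pilot estimator that is uniformly consistent on $W_0$. A histogram on slowly shrinking cells, floored at $1/n$, will do.

**Corollary 2.** *In the isotropic log-Gaussian case the following hold.*

*(i) $R^*=c_\beta a^{1-\theta}\lambda^{2-\theta}$. On $W_0$ the bound is attained by (1) with kernel $K^\beta$ and bandwidth*

$$b_n(x)=\{na\tilde\lambda_n(x)\}^{-1/(2\nu+d)}.$$

*(ii) For regular $K$ and $b_n=tn^{-1/\beta}\tilde\lambda_n^{-\alpha}$, where $\alpha\in\mathbb R$ and $t>0$ may be random, the limit in Proposition 1 is*

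$$aV(K)t^{2\nu}\int_{W_0}\lambda^{2-2\nu\alpha}+Q(K)t^{-d}\int_{W_0}\lambda^{1+d\alpha}.\tag{3}$$

*Its minimum over $t$ is $c(K)H_\alpha\int_{W_0}R^*$, where $c(K)\ge1$ depends only on $K$, $\nu$ and $d$, and*

$$H_\alpha=\frac{\left(\int_{W_0}\lambda^{2-2\nu\alpha}\right)^{1-\theta}\left(\int_{W_0}\lambda^{1+d\alpha}\right)^{\theta}}{\int_{W_0}\lambda^{2-\theta}}.$$

*Almost surely $H_\alpha>1$, unless $\alpha=1/(2\nu+d)$.*

One might hope that the bias cancellation in (2) removes the factor $H_{1/2}$. It does not, even when the true intensity is used in the bandwidths.

**Proposition 2.** *In the isotropic log-Gaussian case with $\nu<4$, consider (2) with a Beta kernel $\kappa=\kappa^\gamma$, $\gamma>4$, and $b(y)=tn^{-1/\beta}\lambda(y)^{-1/2}$, where $t>0$ may depend on $Z$. Then $n^\theta\int_{W_0}(\hat\lambda_n^A-\lambda)^2$ converges in probability to (3) with $\alpha=1/2$, with $Q(\kappa)$ in place of $Q(K)$ and with $V(\kappa-\tilde\kappa/2)$ in place of $V(K)$.*

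The minimum over $t$ is again a multiple of $H_{1/2}\int_{W_0}R^*$. The multiplier depends only on $\gamma$, $\nu$ and $d$. It need not exceed one, since $\hat\lambda_n^A$ uses the unknown $\lambda$.

## 4. Discussion and examples

### 4.1. Theoretical example

Consider a log-Gaussian Cox process (Møller, Syversveen & Waagepetersen 1998) with constant mean and an isotropic Matérn covariance of variance $\sigma^2$. The field is ergodic because it has a spectral density. Hence, as $W_0$ and $W$ grow to $\mathbb R^d$, the average of $\lambda^k$ over $W_0$ tends to $\exp(km+k^2\sigma^2/2)$, and

$$H_\alpha\to\exp\left[\frac{\sigma^2}{2}\,\theta(1-\theta)\{1-(2\nu+d)\alpha\}^2\right].\tag{4}$$

This limit is taken after $n\to\infty$. The gain from correct adaptation over a fixed bandwidth, $\alpha=0$, therefore grows exponentially with the variance of the field.

The square root is the efficient power only when $d=1$ and $\nu=1/2$. Its factor (4) exceeds that of a fixed bandwidth exactly when $2\nu+d>4$. For $d=2$ and $\sigma=2$ the values are as follows.

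| $\nu$ | efficient $\alpha$ | (4) for $\alpha=0$ | (4) for $\alpha=1/2$ |
|---|---|---|---|
| 1/2 | 1/3 | 1.56 | 1.12 |
| 1 | 1/4 | 1.65 | 1.65 |
| 3/2 | 1/5 | 1.62 | 2.94 |
| 5/2 | 1/7 | 1.50 | 12.8 |

For $\sigma=4$, the value in the example of van Lieshout (2021), the factors are raised to the fourth power.

Now let $d=2$ and $1<\nu<2$, and take $\sigma$ and then the window large enough. By Proposition 2, Abramson's estimator with the true intensity and the best global scale then has a larger limiting error than the best fixed bandwidth estimator with the same Beta kernel.

### 4.2. Discussion

The right bandwidth rule depends on the model. If $s_j(\xi)=|\xi|^{-\beta}$ for all $j$, the Wiener bandwidth at $x$ is $\{n\sum_jG_j(x)^2/\lambda(x)\}^{-1/\beta}$. For the Cox model $F=\epsilon+|z|^2$ with small $\epsilon$, this is nearly constant wherever $\lambda\gg\epsilon$. No single power suits all models, which is why $\lambda_n^*$ selects its bandwidth locally.

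Theorems 1 and 2 are statements in probability. They therefore remain true if the law of $Z$ is replaced by one that is absolutely continuous with respect to it, or if the parameters are given a prior. The upper bound in Theorem 2 does not need the Gibbs form either. Its proof applies whenever, given $Z$, the $\Phi_i$ are independent copies of a simple point process with intensity $F(x,Z(x))$ and a bounded pair correlation function.

The results have limitations. They concern the realised intensity, not its mean over environments, which a single pattern cannot identify. The efficient kernels may be signed, although taking the positive part of the estimate only reduces the error. The list of step kernels was chosen for generality rather than for practice, and we give no finite-sample guarantee. Finally, we have not analysed (2) with estimated weights, except that Theorem 1 applies to it.

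## 5. Proofs

Throughout, $h=h_n$ is deterministic with $nh^\beta\to1$, so that $h^{-2\nu}\sim n^\theta\sim nh^d$. Constants $C$ and $O$-terms may depend on $Z$, but not on $n$ or $x$. Sets $B\subseteq W$ have boundaries of measure zero, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(B)$. We identify patterns with counting measures and put $M_n=Y_n/n-\lambda\mathbf 1_W\,dx$.

By (A1) and Kolmogorov's criterion, $Z$ is locally of Hölder class $C^s$ for every non-integer $s<\nu$. By (A3), the $k$th product density of $\Phi_1$ given $Z$ is at most $C^k$. Consequently

$$\operatorname{var}\Big\{\sum_{y\in\Phi_1}v(y)\,\Big|\,Z\Big\}\le C\int_Wv^2,\qquad \mathrm E\{e^{\Phi_1(A)}\mid Z\}\le e^{C|A|}.\tag{5}$$

These bounds hold uniformly when $F$ is multiplied by $e^{\delta(x)}$ with $|\delta|\le1$.

We say that an admissible kernel $K$ *fits* $B$ in either of two cases: $B$ has positive distance from the complement of $W$; or $K$ has compact support and $B-h\operatorname{supp}K\subseteq W$ for all small $h$.

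### 5.1. Auxiliary lemmas

**Lemma 1.** *(i) If $S(x,\cdot)\ne0$, the Wiener kernel at $x$ is regular. So is $K^\beta$.*

*(ii) The infimum of $R(x,K)$ over admissible step kernels is $R^*(x)$.*

*(iii) There is a finite list of admissible step kernels such that every subset of $W$ of small enough diameter is fitted by one of them.*

*Proof.* (i) For the transform $T$ of either kernel, homogeneity gives $|\partial^r(T-1)|\le C_r|\xi|^{\beta-|r|}$ when $|\xi|\le1$, and $|\partial^rT|\le C_r|\xi|^{-\beta-|r|}$ when $|\xi|\ge1$.

Subtract from $T$ a smooth compactly supported function that equals one near the origin, and split the rest by a smooth dyadic partition of unity. By partial integration, the piece on $|\xi|\asymp2^i$ has an inverse transform bounded by $C_N2^{id-|i|\beta}(1+2^i|u|)^{-N}$ for every $N$. Summing over $i\in\mathbb Z$ gives $|K(u)|\le C(1+|u|)^{-d-\beta}$.

The same decomposition shows that $K$ is smooth away from the origin. It also applies to $\xi\cdot\nabla T$, which is the transform of $\tilde K$. The required moments vanish because $T-1=O(|\xi|^\beta)$.

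(ii) Choose $\epsilon>0$ with $\nu+\epsilon<\min(\beta,\lfloor\nu\rfloor+1)$, and put $\|K\|_*=(\int K^2)^{1/2}+\int(1+|u|)^{\nu+\epsilon}|K|$. For admissible $K$ and $K'$,

$$|\hat K(\xi)-\hat K'(\xi)|\le C\min(1,|\xi|^{\nu+\epsilon})\|K-K'\|_*,$$

so $R(x,\cdot)$ is continuous for this norm.

Dyadic step functions are dense for $\|\cdot\|_*$. The moment conditions are finitely many continuous, linearly independent constraints, so an approximation can be corrected by a small step function to satisfy them. They are rational linear equations in the coefficients, so the coefficients may be taken rational. Hence the Wiener kernel is a limit of admissible step kernels. If $S(x,\cdot)=0$, use instead that $R(x,K_{2^k})\to0$ as $k\to\infty$.

(iii) A bounded Lipschitz set has the uniform cone property. That is, there are finitely many truncated open cones $\Gamma$ with vertex at the origin such that every $B\subseteq W$ of small diameter satisfies $B+\Gamma\subseteq W$ for one of them. Monomials are linearly independent on any cube, so each $-\Gamma$ supports an admissible step kernel. ∎

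The next lemma is an elementary form of paralinearisation (Bony 1981).

**Lemma 2.** *Let $k=\lfloor\nu\rfloor$ and $q>\nu$. Suppose that $H(u,y,z)$ has continuous derivatives in $(y,z)$ up to order $\max(2,k+1)$. Suppose that $H$ and these derivatives are bounded by $C(1+|u|)^{-d-q}$, locally uniformly in $(y,z)$. Suppose also that $\int u^rH(u,y,z)du$ does not depend on $(y,z)$ for $1\le|r|\le k$. Then there is an $\epsilon>0$ such that, almost surely, for fixed $\rho>0$ and uniformly in $x\in W$,*

$$\begin{aligned}\int_{|hu|\le\rho}H(u,x-hu,Z(x-hu))du={}&\int H(u,x,Z(x))du\\&+\int\nabla_zH(u,x,Z(x))\cdot\{Z(x-hu)-Z(x)\}du+O(h^{\nu+\epsilon}).\end{aligned}$$

*The function $H$ may depend on the realisation of $Z$.*

*Proof.* Choose a non-integer $s<\nu$ such that $s'=s+\min(s,1)>\nu$, and $\epsilon$ such that $\nu+\epsilon<\min(q,s',k+1)$. For $|v|\le\rho$,

$$Z(x+v)-Z(x)=P(v)+O(|v|^s),$$

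where $P$ is a polynomial without constant term. Put

$$D(v,w)=H(u,x+v,Z(x)+w)-H(u,x,Z(x))-\nabla_zH(u,x,Z(x))\cdot w.$$

The bounds on $D$ below all carry the factor $(1+|u|)^{-d-q}$. Since $\nabla_wD=O(|v|+|w|)$,

$$D(v,Z(x+v)-Z(x))=D(v,P(v))+O(|v|^{s'})=\sum_{1\le|r|\le k}c_r(u)v^r+O(|v|^{\nu+\epsilon}).$$

Each $c_r(u)$ is a linear combination of $(y,z)$-derivatives of $H$ of positive order, with coefficients that do not depend on $u$. The moment assumption therefore gives $\int c_r(u)u^rdu=0$.

Put $v=-hu$ and integrate over $|hu|\le\rho$. The remainder contributes $O(h^{\nu+\epsilon})$. Extending the other integrals to $\mathbb R^d$ costs at most

$$Ch^q\int_{|v|>\rho}|v|^{-d-q}\{1+|v|^k+|Z(x+v)|\}dv=O(h^q),$$

because $\int(1+|y|)^{-d-q}|Z(y)|dy$ has finite mean. ∎

We shall need two kinds of random fields. A *signal sequence* from $Z_j$ with *amplitude* $A$ is a sequence of real fields $X_n$ obtained from $Z_j$ by Fourier multipliers $h^{-\nu}a_n(h\xi)$, where

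$$A_n(\eta)=a_n(\eta)\{h^{-\beta}f_j(\eta/h)\}^{1/2}\to A(\eta)\quad\text{in }L^2(\mu).$$

A *noise sequence* with kernel $k$ is

$$N_n(x)=h^{-\nu-d}\int k\Big(\frac{x-y}h,y\Big)M_n(dy),$$

where $k$ may depend on $Z$ and $|k(u,y)|\le C(1+|u|)^{-d-q}$ for some $q>0$.

**Lemma 3.** *The following limits hold in probability.*

*(i) If $X_n$ and $X_n'$ are signal sequences from $Z_j$ and $Z_{j'}$, and $w$ is a random continuous function on $\bar W$, then*

$$\int_BwX_nX_n'\to\mathbf 1(j=j')\int_Bw\int A\bar A'\,d\mu.$$

*(ii) For noise sequences,*

$$\langle N_n,N_n'\rangle\to\int_B\lambda(y)\int k(u,y)k'(u,y)\,du\,dy.$$

*(iii) If $v_n$ is a function of $Z$ with $\|v_n\|=O_P(1)$, then $\langle v_n,N_n\rangle\to0$.*

*Proof.* (i) For $j=j'$,

$$\mathrm EX_n(x)X_n'(y)=\int e^{i\eta\cdot(x-y)/h}A_n\bar A_n'\,d\mu.$$

This is bounded, and it tends to zero for $x\ne y$ by the Riemann–Lebesgue lemma. The same holds for the two autocovariances. For $j\ne j'$ the cross-covariance vanishes. By the formula for fourth Gaussian moments and dominated convergence, the variance of $\int_BX_nX_n'$ tends to zero. This proves the claim for $w=1$, and hence for random $w$ that are constant on the cells of a fixed level. Uniform approximation gives the general case, since $\|X_n\|\|X_n'\|=O_P(1)$.

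(ii), (iii) Condition on $Z$. Up to a factor that tends to one, $N_n=n^{-1/2}\sum_i\zeta_i$, where

$$\zeta_i(x)=h^{-d/2}\int_Wk\Big(\frac{x-y}h,y\Big)\{\Phi_i(dy)-\lambda(y)dy\}.$$

By (5) and Young's inequality,

$$\mathrm E\langle v,\zeta_1\rangle^2\le Ch^d\|v\|^2.\tag{6}$$

This proves (iii).

For (ii), polarisation allows us to take $k=k'$. The points of $\Phi_i$ are distinct and avoid the boundary of $B$, so almost surely

$$\|\zeta_i\|^2\to\sum_{y\in\Phi_i\cap B}\int k(u,y)^2du.$$

The convergence also holds in $L^1$, because $\|\zeta_i\|\le C(1+\#\Phi_i)$. By the law of large numbers, $n^{-1}\sum_i\|\zeta_i\|^2$ tends to the stated limit. Finally, by (6), the second moment of $n^{-1}\sum_{i\ne i'}\langle\zeta_i,\zeta_{i'}\rangle$ is at most $2\mathrm E\langle\zeta_1,\zeta_2\rangle^2=O(h^d)$. ∎

**Lemma 4.** *Let $K$ fit $B$ and put $e_K=h^{-\nu}\{\hat\lambda_n(\cdot;K,h)-\lambda\}$. Then, uniformly on $B$,*

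$$e_K=\sum_jG_jX_{n,j}+N_n+O(h^\epsilon).\tag{7}$$

*Here $X_{n,j}=h^{-\nu}(K_h*Z_j-Z_j)$ is a signal sequence with amplitude $(\hat K-1)s_j^{1/2}$, and $N_n$ is the noise sequence with kernel $K$. Moreover, $\|e_K\|^2\to\int_BR(x,K)dx$ in probability.*

*Proof.* Because $K$ fits $B$, the conditional mean of the estimator is $\int_{|hu|\le\rho}K(u)\lambda(x-hu)du+O(h^q)$ for a suitable $\rho$. Lemma 2 with $H=K(u)\omega(y)F(y,z)$ gives (7).

To identify the amplitude, note that $|1-\hat K(\eta)|\le C\min(1,|\eta|^{\nu+\epsilon})$, so $|1-\hat K|^2s_j$ is integrable. Fix a large $L$. On $|\eta|\ge Lh$, the ratio $h^{-\beta}f_j(\eta/h)/s_j(\eta)$ is bounded and tends to one pointwise. On $|\eta|<Lh$, the integrals of $|A_n|^2$ and $|A|^2$ are $O(h^{2\epsilon})$. Hence $A_n\to A$ in $L^2(\mu)$. The last claim follows from Lemma 3 and Parseval's identity. ∎

For the lower bound we construct a field that is nearly orthogonal to every function of the data. It plays the role of the score in the van Trees inequality (Gill & Levit 1995), but we use it pathwise.

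Take $h=n^{-1/\beta}$. Let $g=(g_1,\dots,g_p)$ have transforms that are real, even, smooth and compactly supported in $\mathbb R^d\setminus\{0\}$. For large $n$, let $\Xi_j$ be obtained from $Z_j$ by the multiplier $\hat g_j(h\xi)/\{nf_j(\xi)\}$. Put

$$\psi_n=h^{-\nu}\sum_j\left\{(g_j)_h*\Big(\frac{G_j}\lambda M_n\Big)-\Xi_j\right\}.$$

**Lemma 5.** *If $v_n\in L^2(B)$ is a function of $\Phi_1,\dots,\Phi_n$ with $\|v_n\|\le1$, then $\langle v_n,\psi_n\rangle=O_P(h^{d/2})$.*

*Proof.* First fix $v$ with $\|v\|\le1$ and extend it by zero. Put $\varphi_j=(g_j)_h*v$ and $I=n\sum_j\langle v,\Xi_j\rangle$. Then $I$ is Gaussian with $\operatorname{cov}\{I,Z_j(x)\}=\varphi_j(x)$. Its variance is

$$\varsigma^2=\sum_j\int|\hat v(\xi)|^2\,\frac{\hat g_j(h\xi)^2}{f_j(\xi)}\,\mu(d\xi)\le Cn.$$

Also $\int|\varphi|^2\le C$ and $\sup|\varphi|\le Ch^{-d/2}$.

Let $L(z)$ be the joint density of the data given $Z=z$, and let $P_Z$ be the law of $Z$. For each fixed value of the data and each real $\tau$, the Cameron–Martin formula (Bogachev 1998) gives

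$$\int L(z+\tau\varphi)e^{-\tau I-\tau^2\varsigma^2/2}P_Z(dz)=\int L(z)P_Z(dz).$$

Since the data are fixed in this identity, we may take $v=v_n$. Integrating over the data then shows that

$$D_n=\frac{L(Z+\tau\varphi)}{L(Z)}\,e^{-\tau I-\tau^2\varsigma^2/2}$$

has mean one. Hence $\Pr(\log D_n>c)\le e^{-c}$ for every $c$.

Take $\tau=\pm n^{-1/2}$, so that $\sup|\tau\varphi|\to0$. On $W$,

$$\delta:=\log F(\cdot,Z+\tau\varphi)-\log F(\cdot,Z)=\tau\sum_j\varphi_jG_j/\lambda+O(\tau^2|\varphi|^2).$$

Multiplying $F$ by $e^{t\delta}$ defines an exponential family in $t$. The first derivative of its log normalising constant at $t=0$ is $\int_W\delta\lambda$. The second derivative is a variance, which by (5) is at most $C\int_W\delta^2$ for $0\le t\le1$. Therefore

$$\log\frac{L(Z+\tau\varphi)}{L(Z)}\ge n\int\delta\,dM_n-Cn\int_W\delta^2,$$

and so

$$\log D_n\ge n\tau h^\nu\langle v_n,\psi_n\rangle-C\Big(1+\frac1n\int|\varphi|^2dY_n\Big).\tag{8}$$

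Cover $W$ by $O(h^{-d})$ lattice cubes of side $h$. By (5) and Markov's inequality, each holds more than $(C+1)nh^d$ points of $Y_n$ with conditional probability at most $e^{-nh^d}$. A union bound and the rapid decay of $g_j$ give $\sup_x(|g_j|_h*Y_n)(x)=O_P(n)$. By the Cauchy–Schwarz inequality, $\varphi_j^2\le C\,|g_j|_h*v_n^2$. Hence $\int|\varphi|^2dY_n=O_P(n)$.

Using (8) with both signs of $\tau$ now gives $n^{1/2}h^\nu|\langle v_n,\psi_n\rangle|=O_P(1)$. Finally, $n^{1/2}h^\nu=h^{-d/2}$. ∎

### 5.2. Proofs of propositions and theorems

**Proof of Theorem 1.** Let $h=n^{-1/\beta}$ and $e=h^{-\nu}(\hat\lambda_n-\lambda)$. We may assume that $\hat\lambda_n\in L^2(B)$, since otherwise its error is infinite.

Suppose first that some kernel $K$ fits $B$, and fix $g$. The field $\psi_n$ is a noise sequence with kernel $\sum_jg_j(u)G_j(y)/\lambda(y)$, minus signal sequences with amplitudes $\hat g_js_j^{-1/2}$. By Lemmas 3 and 4,

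$$\langle e_K,\psi_n\rangle\to\int_B\!\int\sum_jG_j\{(1-\hat K)\hat g_j+\hat K\hat g_j\}\,d\mu\,dx=\int_B\!\int\sum_jG_j\hat g_j\,d\mu\,dx,$$

$$\|\psi_n\|^2\to\int_B\!\int\Big\{\sum_j\frac{\hat g_j^2}{s_j}+\frac1\lambda\Big(\sum_jG_j\hat g_j\Big)^2\Big\}d\mu\,dx.$$

The difference $e-e_K$ is a function of the data. Lemma 5 therefore gives $\langle e-e_K,\psi_n\rangle=o_P(1)(1+\|e\|)$. Thus

$$\|e\|^2\ge2\langle e,\psi_n\rangle-\|\psi_n\|^2=\int_BT(x,g)dx+o_P(1)(1+\|e\|),$$

where

$$T(x,g)=\int\Big\{2\sum_jG_j\hat g_j-\sum_j\frac{\hat g_j^2}{s_j}-\frac1\lambda\Big(\sum_jG_j\hat g_j\Big)^2\Big\}d\mu.$$

It follows that $\|e\|^2\ge\int_BT(x,g)dx-o_P(1)$.

Now consider the countable family $g^{(1)},g^{(2)},\dots$ given by

$$\hat g_j=\chi\,\frac{l\,c_js_j}{l+\sum_kc_k^2s_k}.$$

Here $c\in\mathbb Q^p$, $l>0$ is rational, and $\chi$ runs through a sequence of even smooth cut-offs that are compactly supported in $\mathbb R^d\setminus\{0\}$ and increase to one. For $c_j=G_j(x)$ and $l=\lambda(x)$ we would have

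$$T(x,g)=\int(2\chi-\chi^2)\frac{S\lambda}{S+\lambda}\,d\mu.$$

By continuity in $(c,l)$, $\sup_iT(x,g^{(i)})\ge R^*(x)$ for every $x$.

For general $B$, split it into its intersections $B'$ with the cells of a high level $J$. Each piece is fitted by some kernel, by Lemma 1(iii). For fixed $J$ and $k$ we obtain

$$\|e\|^2\ge\sum_{B'}\max_{i\le k}\int_{B'}T(x,g^{(i)})dx-o_P(1).$$

As $J\to\infty$, the sum tends almost surely to $\int_B\max_{i\le k}T(x,g^{(i)})dx$, by uniform continuity in $x$. As $k\to\infty$, this increases to a limit that is at least $\int_BR^*$. ∎

**Proof of Theorem 2.** Condition on $Z$ and on the patterns used in Step 2, so that the candidates $\ell_i$ are fixed. Let $M'=Y'/n'-\lambda\mathbf 1_W\,dx$. On a cell $B$ of Step 3, the criterion equals

$$\|\ell_i-\lambda\|^2-\|\lambda\|^2-2\int_B\ell_i\,dM'.$$

Let $\rho_B$ be the largest value of $|\int_B(\ell_i-\ell_{i'})dM'|/\|\ell_i-\ell_{i'}\|$ over all pairs, with $0/0=0$. For every $i$,

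$$\|\lambda_n^*-\lambda\|^2-\|\ell_i-\lambda\|^2\le2\rho_B(\|\lambda_n^*-\lambda\|+\|\ell_i-\lambda\|).$$

Hence $\|\lambda_n^*-\lambda\|\le\min_i\|\ell_i-\lambda\|+2\rho_B$.

There are $O(\log^dn)$ cells and $O(\log^6n)$ pairs. By (5),

$$\sum_B\rho_B^2=O_P(n^{-1}\log^{d+7}n)=o_P(n^{-\theta}).$$

By Minkowski's inequality, it remains to bound

$$\Sigma_n=n^\theta\sum_B\min_i\int_B(\ell_i-\lambda)^2.$$

The grid in Step 2 contains a bandwidth $h$ with $(n-n')h^\beta\to1$. Fix admissible step kernels $K^{(1)},\dots,K^{(k)}$ and a high level $J$. For large $n$, the cells of Step 3 refine those of level $J$, and the candidates include these kernels and those of Lemma 1(iii).

Call a cell $B'$ of level $J$ interior if its closure lies in $W$. On each of the other cells, use a fitting kernel $K^{B'}$ from the finite list of Lemma 1(iii). Lemma 4 gives

$$\Sigma_n\le\sum_{B'\text{ interior}}\min_{i\le k}\int_{B'}R(x,K^{(i)})dx+\sum_{B'\text{ other}}\int_{B'}R(x,K^{B'})dx+o_P(1).$$

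Let $J\to\infty$. The second sum vanishes, because its integrands are uniformly bounded and its cells shrink to the boundary. The first sum tends to $\int_W\min_{i\le k}R(x,K^{(i)})dx$. As the list exhausts the admissible step kernels, this decreases to $\int_WR^*$ by Lemma 1(ii). Hence $\Sigma_n\le\int_WR^*+o_P(1)$. Theorem 1 supplies the matching lower bound for $\lambda_n^*$. ∎

**Proof of Corollary 1.** Take $B=W$, $h=n^{-1/\beta}$ and $e^*=h^{-\nu}(\lambda_n^*-\lambda)$. Let $v_n$ be a function of the data with $\|v_n\|\le1$. Apply Theorem 1 to the estimators $\lambda_n^*\pm\epsilon h^\nu v_n$ and use Theorem 2. This gives $|\langle e^*,v_n\rangle|\le\epsilon/2+o_P(1)$ for every $\epsilon>0$, so

$$\langle e^*,v_n\rangle\to0\quad\text{in probability}.\tag{9}$$

Part (i) follows by expanding the square, with $v_n$ proportional to $\hat\lambda_n-\lambda_n^*$.

For (ii), let $e^\circ=h^{-\nu}\{\mathrm E(\lambda\mid Y_n)-\lambda\}$. In the Cox case $Y_n$ is sufficient, so conditioning on $Y_n$ is the same as conditioning on all the data.

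We claim that $\mathrm E\|e^\circ\|^2$ is bounded. Consider the estimator that uses a fitting kernel on each cell of a fixed level. By the growth assumption, the constant in the remainder of (7) is at most

$$C\exp(C\|Z\|_{C^s})\Big\{1+\int(1+|y|)^{-d-q}|Z(y)|dy\Big\},$$

with $C$ deterministic and the Hölder norm taken over a fixed ball. This has finite moments by Fernique's theorem (Bogachev 1998). The terms $G_jX_{n,j}$ have bounded second moments by the Cauchy–Schwarz inequality. So does $N_n$, by the Poisson variance formula. The posterior mean has no larger risk than this estimator, which proves the claim.

Put $v_n=(e^\circ-e^*)/\|e^\circ-e^*\|$, or zero if the norm vanishes, and $T_n=\langle e^\circ,v_n\rangle$. Then $\mathrm ET_n=0$ and $\mathrm ET_n^2$ is bounded. By (9), $T_n=\|e^\circ-e^*\|+o_P(1)$. The negative part of $T_n$ thus tends to zero in probability, and hence in mean. Therefore $\mathrm E|T_n|\to0$, and (ii) follows. ∎

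**Proof of Proposition 1.** Take $B=W_0$ and $h=n^{-1/\beta}$. Put $e(x,t)=h^{-\nu}\{\hat\lambda_n(x;K,ht)-\lambda(x)\}$. Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains the range of $b$ with probability close to one.

The field $t\,\partial_te$ is the difference of the normalised errors for the admissible kernels $(K+\tilde K)_t$ and $K_t$. For these kernels, the remainder in (7) is uniform in $t\in\mathcal I$. The second moments of $X_{n,j}$ and the conditional second moments of $N_n$ are bounded uniformly in $t$ as well. By Fubini's theorem, $\int_{\mathcal I}\|\partial_te(\cdot,t)\|^2dt=O_P(1)$. The Cauchy–Schwarz inequality then gives, simultaneously for all $\mathcal I$-valued functions $b'$ and $b''$,

$$\|e(\cdot,b')-e(\cdot,b'')\|^2\le\sup|b'-b''|\cdot O_P(1).\tag{10}$$

Take $b'=b_n/h$. Let $b''$ approximate $b$ by a function that is constant on the cells of a fixed level and takes values in a fixed finite grid. There are only finitely many such functions, so Lemma 4 gives $\|e(\cdot,b'')\|^2\to\int_{W_0}R(x,K_{b''(x)})dx$. The function $R(x,K_t)$ is continuous in $(x,t)$. Refining the cells and the grid and using (10) completes the proof. ∎

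**Proof of Corollary 2.** Here $G_1=\lambda$, so

$$\frac S{S+\lambda}=\Big(1+\frac{|\xi|^\beta}{a\lambda}\Big)^{-1}.$$

This is the transform of $K^\beta$ at bandwidth $(a\lambda)^{-1/\beta}$. Since $d/\beta=1-\theta$, integration gives the formula for $R^*$. Lemma 1(i) and Proposition 1 complete (i).

By scaling, $R(x,K_b)=aV(K)\lambda^2b^{2\nu}+Q(K)\lambda b^{-d}$, which yields (3). For positive $A_1$ and $A_2$,

$$\min_{t>0}(A_1t^{2\nu}+A_2t^{-d})=\frac{A_1^{1-\theta}A_2^\theta}{\theta^\theta(1-\theta)^{1-\theta}}.$$

This gives the stated minimum, with

$$c(K)=\frac{V(K)^{1-\theta}Q(K)^\theta}{c_\beta\,\theta^\theta(1-\theta)^{1-\theta}}=\frac{\min_bR(x,K_b)}{R^*(x)}\ge1.$$

Since $(1-\theta)(2-2\nu\alpha)+\theta(1+d\alpha)=2-\theta$, Hölder's inequality gives $H_\alpha\ge1$. Equality requires either $\alpha=1/\beta$ or that $\lambda$ is constant on $W_0$. In the latter case $Z$ is smooth inside $W_0$. Then $h^{-\nu}(K'_h*Z-Z)\to0$ on a smaller cube for any admissible step kernel $K'$. By Lemma 3(i), this event has probability zero. ∎

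**Proof of Proposition 2.** Let $h=n^{-1/\beta}$ and $l(y,z)=\omega(y)e^{m(y)+z}$. Put

$$H(u,y,z)=l\,\kappa_{tl^{-1/2}}(u).$$

For $\gamma>4$ this function is four times continuously differentiable. Its odd moments in $u$ vanish. Its second moments do not depend on $(y,z)$, which is Abramson's cancellation. As $\nu<4$, Lemma 2 applies.

Let $\kappa^\#=\kappa-\tilde\kappa/2$. Then $\partial_zH=l\,\kappa^\#_{tl^{-1/2}}$. The kernel $\kappa^\#$ is regular, because $\int u^r\kappa^\#=(1-|r|/2)\int u^r\kappa$. With $b_0=t\lambda^{-1/2}$ we obtain, uniformly on $W_0$,

$$h^{-\nu}\{\hat\lambda_n^A(x)-\lambda(x)\}=\lambda(x)h^{-\nu}(\kappa^\#_{hb_0(x)}*Z-Z)(x)+N_n(x)+o(1),$$

where $N_n$ is the noise sequence with kernel $\kappa_{b_0(y)}(u)$.

Apply the argument for Proposition 1 to the signal term alone. It shows that the squared norm of this term tends to $aV(\kappa^\#)\int_{W_0}\lambda^2b_0^{2\nu}$. By Lemma 3(ii), $\|N_n\|^2\to Q(\kappa)\int_{W_0}\lambda b_0^{-d}$. The cross term vanishes by Lemma 3(iii). ∎
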